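# Limits of projection-free methods for convex optimization over unbounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study smooth convex minimization over a closed convex set $X\subseteq\mathbb R^n$ when the linear oracle acts on $X$ itself, rather than on its intersection with a ball. The oracle returns a minimizer or, if there is none, a recession direction of its choice along which the linear form does not increase. If $X$ contains a half-plane, we show that no randomized method converges on all sets obtained from $X$ by a rigid motion and at most one half-space cut. On the other hand, a single method converges on all sets without half-planes.

For sets without lines, we determine the worst-case number of oracle calls. Let $R$ be a known bound on the distance from the initial point $x^0$ to the solution set, and suppose that some half-space containing $B(x^0,R)$ cuts from $X$ a set of diameter at most $\Delta$. For explicitly given objectives with $L$-Lipschitz gradient on $\mathbb R^n$, an $\varepsilon$-solution takes $\Theta(n\log(1+L\Delta^2/(n\varepsilon)))$ calls, provided that $n\ge3$, $\Delta\ge2R$ and $\varepsilon\le LR^2/16$. The lower bound already holds for projecting a point onto a polytope or a pointed cone. We also give a method which does not know $\Delta$ and uses $\mathcal O(L\Delta^2/\varepsilon)$ calls and $\mathcal O(\sqrt{LR^2/\varepsilon})$ gradient evaluations.

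## 1 Introduction

Conditional gradient (CondG) methods solve the problem

$$f^*:=\min_{x\in X}f(x) \tag{1}$$

through a linear optimization (LO) oracle, which minimizes linear forms over $X$. Here $X$ is closed and convex, and $f$ is convex with $L$-Lipschitz gradient. An $\varepsilon$-solution of (1) is a point $x\in X$ with $f(x)-f^*\le\varepsilon$. When $X$ has finite diameter $D_X$, one can be found with $\mathcal O(LD_X^2/\varepsilon)$ oracle calls. This is optimal in high dimension [9, 10], and it can be combined with $\mathcal O(1/\sqrt\varepsilon)$ gradient evaluations [11]. Dimension-dependent logarithmic bounds are studied in [23], and lower bounds for strongly convex sets in [7, 17].

Gonçalves, Melo and Monteiro [6] extended the accelerated scheme of [11] to unbounded sets. Apart from an initialization cost, their method uses $\mathcal O(\sqrt{Ld_0^2/\varepsilon})$ gradients and $\mathcal O(Ld_0^2/\varepsilon)$ oracle calls, where $d_0$ is the distance from $x^0$ to the solution set. Their oracle, however, acts on the sets $X\cap B(x^0,R)$, and this can be as hard as projecting. For example, if $X$ is a cone and $x^0=0$, the minimizer of $\langle g,\cdot\rangle$ over $X\cap B(0,1)$ is the normalized projection of $-g$ onto $X$, whenever that projection is nonzero. See also [18].

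The other treatments of unbounded sets that we know also change the oracle or restrict the problem. They use a cone intersected with a norm ball [8], a compact set generating a cone [12], a decomposition into a subspace and a bounded set [22], or auxiliary compact subsets [3]. In [4], the gradients are assumed to lie in the interior of the dual of the recession cone.

Our goal is to determine how much of [6] survives when the ball is removed from the oracle. We obtain three results.

First, half-planes are exactly the obstruction to convergence. Consider a family of closed convex sets that is stable under rigid motions and half-space cuts. It admits a convergent method if and only if none of its members contains a half-plane (Theorem 3.1 and Corollary 5.5). The negative part uses the freedom of the oracle in choosing its recession directions.

Second, no bound in terms of $L$, $d_0$, $\varepsilon$ and $n$ is possible, even for polytopes in $\mathbb R^3$. The missing parameter is the diameter $\Delta$ of a *cap*, that is, the intersection of $X$ with a half-space containing $B(x^0,R)$, where $R\ge d_0$ is known. For $n\ge3$, $\Delta\ge2R$, $\varepsilon\le LR^2/16$ and explicitly given objectives that are smooth on the whole space, the worst-case number of calls is

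$$\Theta\left(n\log\left(1+\frac{L\Delta^2}{n\varepsilon}\right)\right),$$

with or without randomization (Theorems 4.3 and 6.1).

Third, in high dimension this bound is attained by a simple method with the accelerated gradient count (Theorem 5.3). Its CondG subroutine prescribes the length of each step, and it needs neither the cap nor $\Delta$. Thus, in high dimension and with $d_0$ known up to a constant factor, removing the ball from the oracle of [6] multiplies the bound on the number of calls by a factor of order $(\Delta/d_0)^2$, and this factor cannot be reduced.

Several of our tools come from earlier work. Section 4 adapts the nested piecewise linear functions of Nemirovski and Yudin [15] and the sign-guessing argument of Braun, Guzmán and Pokutta [2]. The subroutine of Section 5 is a normalized subgradient method [20] applied to a dual problem, in the spirit of [1]. Its analysis is related to the perceptron argument [16], and the outer scheme follows [6, 11]. Section 6 uses the center-of-gravity method with recovery of a primal solution, as in [14]. For a cone, the LO oracle is a separation oracle for the dual cone; the role of geometry in that model was studied in [5].

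Section 2 describes the oracle and proves an inequality for caps. Section 3 treats sets containing a half-plane, and Section 4 proves the quantitative lower bound. Sections 5 and 6 give the matching methods. The appendix contains an estimate for Gaussian measures.

## 2 Notation and preliminary material

This section fixes the oracle model and introduces the geometric parameter used in our bounds.

We work in $\mathbb E=\mathbb R^n$ with the Euclidean norm, and $B(x,r)$ denotes a closed ball. The set $X$ is closed and convex, and $X_\infty$ is its recession cone. We use the standard properties of recession cones in [19, Section 8]. In particular, a nonempty closed convex set is bounded if and only if its recession cone is $\{0\}$. A *half-plane* is a closed half of a two-dimensional affine subspace.

The function $f:\mathbb E\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $X$ for a known $L>0$. With $l_f(x,y):=f(y)+\langle\nabla f(y),x-y\rangle$, we have

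$$l_f(x,y)\le f(x)\le l_f(x,y)+\frac L2\|x-y\|^2\qquad\forall x,y\in X. \tag{2}$$

A point $x^0\in X$ is given, and we translate the space so that $x^0=0$. We assume that (1) has a solution, let $x^*$ be the one of least norm, and set $d_0=\|x^*\|$. All constants hidden in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 The linear optimization oracle

**Definition 2.1.** An *LO oracle* for $X$ is a map that answers each $g\in\mathbb E$ as follows.

a) If $\langle g,\cdot\rangle$ attains its minimum on $X$, it returns a minimizer $v$, labeled as a *point*.

b) Otherwise, it returns a unit vector $d\in X_\infty$ with $\langle g,d\rangle\le0$, labeled as a *ray*. The inequality is strict whenever some vector of $X_\infty$ makes it strict.

The vector in (b) exists. Indeed, if $\langle g,\cdot\rangle$ is positive on $X_\infty\setminus\{0\}$, its sublevel sets in $X$ are compact and (a) applies.

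A *method* accesses $X$ only through an LO oracle. It may choose its queries adaptively and at random, and it must work with every oracle for $X$. All oracles and decision rules are assumed Borel measurable. In the lower bounds, the method is given $f$ explicitly and may perform unlimited computation.

We say that a method *converges* if it produces points $y^k$, each after finitely many calls, such that $\operatorname{dist}(y^k,X)\to0$ and $f(y^k)\to f^*$.

### 2.2 Caps

**Definition 2.2.** Let $0<R\le\Delta$. The set $X$ is *$(R,\Delta)$-capped* if, for some unit vector $a$, the set $\{x\in X:\langle a,x\rangle\le R\}$ has diameter at most $\Delta$.

For each $R>0$, a finite $\Delta$ exists if and only if $X$ contains no line. If there is no line, then $X_\infty$ is pointed, and any unit $a$ that is positive on $X_\infty\setminus\{0\}$ gives a bounded cap. If there is a line, every cap contains a half-line.

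A compact set is capped with $\Delta=\max\{D_X,R\}$, but smaller values may be available. A ball of radius $\varrho\ge R$ with $0$ on its boundary admits $\Delta=\sqrt{8\varrho R}$. The paraboloid $\{(u,t):t\ge\|u\|^2\}$ admits $\Delta=R+2\sqrt R$. The cone of positive semidefinite matrices of order $d$ admits $\Delta=\sqrt{2d}\,R$, with $a=I/\sqrt d$.

Our upper bounds use caps only through the next lemma.

**Lemma 2.3.** *If $X$ is $(R,\Delta)$-capped, there exists $b\in\mathbb E$ with $\|b\|\le\Delta/R$ such that*

$$\|x\|\le2\Delta+\langle b,x\rangle\quad\forall x\in X,\qquad\quad \|d\|\le\langle b,d\rangle\quad\forall d\in X_\infty. \tag{3}$$

*Proof.* Let $C$ be the cap in Definition 2.2, and let $p$ minimize $\langle a,\cdot\rangle$ over $C$. Since $0\in C$, we have $\mu:=-\langle a,p\rangle\ge0$ and $\|p\|\le\Delta$. For $x\in X$, set

$$t:=\frac{\langle a,x\rangle+\mu}{R+\mu}\ge0.$$

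If $t\le1$, then $x\in C$ and $\|x\|\le\Delta$. If $t>1$, then $p+(x-p)/t\in C$, so $\|x-p\|\le t\Delta$. In both cases,

$$\|x\|\le(1+t)\Delta\le2\Delta+\frac{\Delta}{R+\mu}\langle a,x\rangle.$$

This proves the first inequality with $b=\Delta a/(R+\mu)$. The second follows by taking $x=sd$ and letting $s\to\infty$. □

## 3 Feasible sets containing a half-plane

In this section, we show that a half-plane in the feasible set rules out convergence. We rotate the half-plane by a hidden angle and draw the answers of the oracle from countable sets. The method can then approximate the angle, but it never finds the angle exactly.

**Theorem 3.1.** *Let $C\subseteq\mathbb E$ be a closed convex set containing a half-plane, and consider any randomized method. There exist a function $f=\frac12\|\cdot-w\|^2$ with $\|w\|=1$, an image $X$ of $C$ under a rigid motion, a closed half-space $H$, and LO oracles for $X$ and $X':=X\cap H$ such that:*

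*a) $0\in X'$, $w\in X$ and $\operatorname{dist}(w,X')\ge1/2$;*

*b) with probability one, the method receives the same sequence of answers on $X$ and on $X'$.*

*As a consequence, on one of these two sets the method fails to converge with probability at least $1/2$.*

*Proof.* After a translation, there are orthonormal vectors $e_1,e_2$ such that

$$C\supseteq\{\alpha e_1+\beta e_2:\alpha\in\mathbb R,\ \beta\ge-1\}.$$

In particular, $\pm e_1,e_2\in C_\infty$. Let $\Pi$ be the span of $e_1$ and $e_2$. For $\theta\in[0,\pi/3]$, let $Q_\theta$ rotate $\Pi$ by the angle $\theta$ and fix $\Pi^\perp$. Define

$$w=-e_2,\qquad X_\theta=Q_\theta C,\qquad X'_\theta=\{x\in X_\theta:\langle Q_\theta e_2,x\rangle\ge0\}.$$

The set $X_\theta$ contains the unit disk of $\Pi$, and $\operatorname{dist}(w,X'_\theta)\ge\cos\theta\ge1/2$. Hence (a) holds for every $\theta$.

We now construct the oracles. The set

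$$O_\theta:=Q_\theta\{\alpha e_1+\beta e_2:\alpha\in\mathbb R,\ \beta>0\}$$

is open in $\Pi$ and lies in the recession cones of both $X_\theta$ and $X'_\theta$. Fix an LO oracle for $C$ and an enumerated countable dense subset $S$ of $\Pi$. We distinguish three kinds of queries $g$.

*Case 1: $\langle g,Q_\theta e_1\rangle\ne0$.* The set $\{d\in O_\theta:\langle g,d\rangle<0\}$ is nonempty and open in $\Pi$. Both oracles return the first element of $S$ in this set, normalized, as a ray.

*Case 2: $g\perp\Pi$.* The form $\langle g,\cdot\rangle$ is unchanged by $Q_\theta$ and by adding elements of $O_\theta$. Such an addition can move any point of $X_\theta$ into $X'_\theta$. Thus the form has the same range on $C$, $X_\theta$ and $X'_\theta$. Let $o$ be the answer of the oracle for $C$, whether a point or a ray. Since $Q_\theta o-o\in\Pi$, the set

$$\{u\in Q_\theta o+O_\theta:\langle Q_\theta e_2,u\rangle>0\}$$

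is nonempty and open in $o+\Pi$. Let $u$ be the first element of $o+S$ in this set, and note that $\langle g,u\rangle=\langle g,o\rangle$. If $o$ is a point, then $u$ is a minimizer on both sets, and both oracles return it. If $o$ is a ray, then $u/\|u\|$ is a valid ray for both sets, and both oracles return it.

*Case 3: all other queries.* The oracles return any valid answers. A given $g$ falls in this case for at most one $\theta\in[0,\pi/3]$.

Fix the random seed of the method. In Cases 1 and 2, the answer to $g$ belongs to a countable set that depends on $g$ but not on $\theta$. There are therefore only countably many finite histories made of such answers, and they generate countably many queries. For all but countably many $\theta$, none of these queries falls in Case 3, and the two runs coincide forever. By Fubini's theorem, (b) holds for almost every $\theta$.

Finally, convergence on $X$ means $y^k\to w$, whereas convergence on $X'$ requires $\operatorname{dist}(y^k,X')\to0$. By (a), one sequence cannot do both. □

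**Remark 3.2.** Both problems above have $L=1$ and $d_0\le1$, so the method of [6] solves them at its usual rate with the ball oracle. The proof relies on the freedom to choose the answers in Definition 2.1. The lower bound of the next section includes polytopes, and so it holds under any convention for choosing rays.

## 4 A lower bound for capped sets

In this section, we construct two polytopes that differ by one vertex close to the initial point and that an LO oracle makes hard to distinguish.

Let $m,k\ge1$ be integers, and let $\theta_{ij}\in\{-1,1\}$ for $1\le i\le m$ and $1\le j\le k$. Set $c_{ij}=\sum_{l=1}^j3^{-l}\theta_{il}$, with $c_{i0}=0$. For $z\in\mathbb R^m$, define

$$\phi_{ij}(z)=\frac{9^{-j}}2-3^{-j}\theta_{ij}(z_i-c_{i,j-1}),\qquad U_{ij}(z)=\frac{9^{-j}}2+3^{-j}|z_i-c_{i,j-1}|.$$

Note that $U_{ij}$ depends only on the signs $\theta_{il}$ with $l<j$.

**Lemma 4.1.** *The following statements hold:*

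*a) $\phi_{ij}(z)\le U_{ij}(z)$, with equality if $\theta_{ij}(z_i-c_{i,j-1})\le0$;*

*b) $U_{i1}(z)\ge\dots\ge U_{ik}(z)\ge9^{-k}/2$;*

*c) the point $z^*:=(c_{1k},\dots,c_{mk})$ satisfies $\|z^*\|_\infty\le1/2$ and $\phi_{ij}(z^*)\le0$ for all $i,j$.*

*Proof.* Statement (a) is immediate. Since $|c_{ij}-c_{i,j-1}|=3^{-j}$, we have

$$U_{i,j+1}(z)\le\left(\frac1{18}+\frac13\right)9^{-j}+3^{-j-1}|z_i-c_{i,j-1}|\le U_{ij}(z),$$

which gives (b). Statement (c) follows from $\sum_{l\ge1}3^{-l}=1/2$ and

$$\theta_{ij}(c_{ik}-c_{i,j-1})\ge3^{-j}-\sum_{l>j}3^{-l}=\frac{3^{-j}}2.\qquad\square$$

Define $v_{ij}\in\mathbb R\times\mathbb R^m$ by the identity $\langle(1,z),v_{ij}\rangle=\phi_{ij}(z)$. Its first coordinate has absolute value at most $1$, and its remaining part is $\pm3^{-j}e_i$, where $e_i$ now denotes a coordinate vector of $\mathbb R^m$. For $0<\tau\le9^{-k}/2$, let

$$Z=\{0\}\cup\{(-1,\pm e_i):i\le m\},\qquad P_0=\operatorname{conv}\big(Z\cup\{v_{ij}\}_{i,j}\big),\qquad P_1=\operatorname{conv}\big(P_0\cup\{(\tau,0)\}\big).$$

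Both polytopes lie in $B(0,\sqrt2)$. Moreover, Lemma 4.1(c) gives

$$\langle(1,z^*),x\rangle\le0\qquad\forall x\in P_0. \tag{4}$$

**Lemma 4.2.** *There are LO oracles for $P_0$ and $P_1$ with the following property. If the signs are independent and uniform, then any method making at most $T$ calls receives the same answers from both oracles with probability at least $1-2T/(mk)$.*

*Proof.* Write the query as $g=-(y_0,y)$, so that the oracle must maximize $\langle(y_0,y),\cdot\rangle$. All ties below are broken in a fixed order.

If $y_0\le0$, the maximum over $Z$ equals $|y_0|+\|y\|_\infty$. This is at least the value at every $v_{ij}$ and at $(\tau,0)$. Both oracles return a best point of $Z$.

If $y_0>0$, set $z=y/y_0$ and perform the following scan. Start with pointers $j(i)=1$ for all $i$. Among the indices with $j(i)\le k$, choose one with the largest $U_{i,j(i)}(z)$, and read the sign $\theta_{i,j(i)}$. If $\phi_{i,j(i)}(z)=U_{i,j(i)}(z)$, halt. Otherwise, increase $j(i)$ by one and repeat.

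Suppose that the scan halts at $(i,j)$. By Lemma 4.1(a) and (b), the value $\phi_{ij}(z)$ is at least $\tau$ and at least $\phi_{i'j'}(z)$ for every pair not yet scanned. Hence a best point among $Z$ and the scanned points $v_{i'j'}$ is a maximizer over both polytopes. Both oracles return it, and this answer depends only on the signs read. If the scan never halts, it reads all $mk$ signs, and each oracle returns a maximizer over its own polytope.

Now fix the random seed and run the method on $P_0$. When a sign is read for the first time in the run, everything that has happened so far is determined by the signs read earlier. By Lemma 4.1(a), the new sign therefore halts the current scan with conditional probability at least $1/2$. At most $T$ scans halt, so the expected number of distinct signs read is at most $2T$. By Markov's inequality, all $mk$ signs are read with probability at most $2T/(mk)$. Outside this event every scan halts, and the two runs coincide. □

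We can now state the main lower bound.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\Delta\ge2R$ and $0<\varepsilon\le LR^2/16$. Suppose that a randomized method makes at most $T$ calls and returns an $\varepsilon$-solution with probability at least $2/3$ whenever $f=\frac L2\|\cdot-w\|^2$ with $\|w\|\le R$ and $X\ni0$ is a polytope of diameter at most $\Delta$. Then*

$$T\ge c\,n\log\left(1+\frac{L\Delta^2}{n\varepsilon}\right). \tag{5}$$

*The same holds if the polytopes are replaced by $(R,\Delta)$-capped polyhedral cones with apex $0$. All these problems satisfy $d_0\le R$.*

*Proof.* The last claim holds because the projection onto $X$ is nonexpansive and fixes $0$. Let $M=L\Delta^2/\varepsilon$. We first show that

$$1\le m\le n-2,\quad k\ge1,\quad576\,m\,81^k\le M\qquad\Longrightarrow\qquad T\ge\frac{mk}6. \tag{6}$$

Under these conditions, $\tau:=12\sqrt{m/M}\le9^{-k}/2$. Define the linear map

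$$\Lambda(t,x)=\frac\Delta3\left(\frac t{\sqrt m},x\right),$$

and set $X_\iota=\Lambda P_\iota$ for $\iota=0,1$ and $w=\Lambda(\tau,0)$. Unused coordinates of $\mathbb E$ are set to zero. Both polytopes lie in $B(0,\sqrt2\Delta/3)$, so their diameters are at most $\Delta$. Also, $\|w\|=4\sqrt{\varepsilon/L}\le R$.

Let $\nu=(1,z^*/\sqrt m)$. Then $\|\nu\|^2\le5/4$ and $\langle\nu,w\rangle=\|w\|$, while (4) gives $\langle\nu,\cdot\rangle\le0$ on $X_0$. Hence $\operatorname{dist}(w,X_0)\ge2\|w\|/\sqrt5$, and $f>\varepsilon$ on $X_0$. Since $w\in X_1$, no point is an $\varepsilon$-solution of both problems.

Neither $f$ nor $\Lambda$ depends on the signs, and one call for $P_\iota$ simulates one call for $X_\iota$. Averaging over the signs and using Lemma 4.2, we see that the two success probabilities sum to at most $1+2T/(mk)$. Since they sum to at least $4/3$, (6) follows.

For cones, let $K_\iota\subset\mathbb R^{m+2}$ be generated by $\{R\}\times X_\iota$, and replace $w$ by $w'=\frac12(R,w)$. Then $w'\in K_1$ and $\|w'\|\le R$. The part of $K_\iota$ with first coordinate at most $R$ is the convex hull of $0$ and $\{R\}\times X_\iota$. Its diameter is at most $\Delta$, because $R^2+2\Delta^2/9\le\Delta^2$. The vector $(0,\nu)$ shows that $\operatorname{dist}(w',K_0)\ge\|w\|/\sqrt5$, so $f\ge8\varepsilon/5$ on $K_0$.

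To answer a query $g$ for $K_\iota$, minimize $\langle g,(R,v)\rangle$ over $v\in X_\iota$ with one call. Return the ray through $(R,v)$ if the minimum is negative, and the point $0$ otherwise. The preceding argument then gives (6) for cones as well.

It remains to choose $m$ and $k$. Let $M'=M/576$. If $M'\ge81$, take

$$m=\min\{n-2,\lfloor M'/81\rfloor\},\qquad k=\lfloor\log_{81}(M'/m)\rfloor.$$

If $m=\lfloor M'/81\rfloor$, then $mk\ge M'/162$, and (5) follows from $M\ge n\log(1+M/n)$. Otherwise $m=n-2\ge n/3$. In this case (5) follows from $k\ge\frac12\log_{81}(M'/m)$ and $1+M/n\le(M'/m)^3$.

If $M'<81$, it suffices to prove $T\ge1$. Take $\|w\|=R$. Without a call, a method cannot distinguish $\{0\}$ from the segment $[0,w]$ or from the half-line through $w$. The point $0$ is the only feasible point of the first set and is not an $\varepsilon$-solution for the other two. □

**Remark 4.4.** For compact $X$, the gradient bound in [6, Corollary 2.3] depends on an estimate $D_0\ge d_0$, whereas the oracle bound depends on $D_X$. Remark 2.4 of that paper observes that $D_X$ can be replaced by $D_0$ if the oracle is changed to one for $X\cap B(x^0,D_0)$. Theorem 4.3 shows that this replacement is impossible with the original oracle. Even when $d_0\le4\sqrt{\varepsilon/L}$, the order $LD_X^2/\varepsilon$ is necessary in high dimension.

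## 5 An accelerated method with the ordinary oracle

In this section, we show that the order $L\Delta^2/\varepsilon$ is attainable without knowing the cap. We first solve the projection subproblem and then place it inside an accelerated scheme.

### 5.1 Normalized conditional gradient method

Given $w\in\mathbb E$, consider the problem

$$\min_{u\in X}\left\{q(u):=\tfrac12\|u-w\|^2\right\},$$

and denote its solution by $p$.

**Normalized conditional gradient (NCondG) method**

**Step 0** Let $w\in\mathbb E$, $R>0$ and $\eta\in(0,R^2]$ be given. Set $z=0$, $r=3R$ and $T=1$.

**Step 1** Set $s=r/\sqrt T$ and $z^1=z$. For $t=1,\dots,T$, call the oracle with $g=z^t-w$. If it returns the point $z^t$, output $z^t$ and stop. Otherwise, set

$$\gamma_t=\frac s{\|v-z^t\|},\quad u^t=\gamma_tv\quad\text{for a point }v,\qquad\quad\gamma_t=0,\quad u^t=sd\quad\text{for a ray }d,$$

and let $z^{t+1}=(1-\gamma_t)z^t+u^t$.

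**Step 2** If $\|z^t\|>8R$ for some $t\le T+1$, declare failure and stop. If $\Gamma:=\sum_{t=1}^T\gamma_t<12$, set $T\leftarrow2T$ and go to Step 1.

**Step 3** Set $z=\Gamma^{-1}\sum_{t=1}^Tu^t$. If $r^2\le8\eta$, output $z$ and stop. Otherwise, set $r\leftarrow r/2$ and $T\leftarrow1$, and go to Step 1.

**end**

Some comments are in order. First, every step satisfies $\|z^{t+1}-z^t\|=s$. The points $z^t$ may be infeasible, but they are used only to form linear queries. Second, the point $z$ in Step 3 is a convex combination of points of $X$ plus an element of $X_\infty$, so it is feasible. Third, if the method stops in Step 1, its output satisfies the optimality condition and equals $p$.

Finally, the exact line search used in [6] would not work here. Take $X=\mathbb R^2_+$ and $w=(1,0)$. At a point $z\in X$ with $z_1<1$, the oracle may return the ray through $(z_2+\delta,1-z_1)$ for any $\delta>0$. The line search then moves by at most $\delta$. With $\delta=4^{-t}$ at step $t$, the iterates started at $0$ never leave $B(0,1/3)$.

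The next lemma shows that $\Gamma$ controls the accuracy, and that a bounded cap forces $\Gamma$ to grow.

**Lemma 5.1.** *Consider a completed execution of Step 1.*

*a) If $\|z^1-p\|\le r$, then $\|z^t-p\|\le\sqrt2\,r$ for all $t\le T+1$. If also $\Gamma\ge12$, then $\bar z:=\Gamma^{-1}\sum_tu^t$ satisfies $q(\bar z)-q(p)\le r^2/8$.*

*b) If $X$ is $(R,\Delta)$-capped and $\|z^t\|\le8R$ for all $t\le T+1$, then $r\sqrt T\le(18\Gamma+16)\Delta$.*

*Proof.* (a) For either kind of answer, the optimality of $p$ and Definition 2.1 give

$$\lambda_t:=\langle p-w,u^t-\gamma_tp\rangle\ge0,\qquad\langle z^t-w,u^t-\gamma_tp\rangle\le0.$$

Hence $\langle z^t-p,u^t-\gamma_tp\rangle\le-\lambda_t$. Since $z^{t+1}-z^t=(u^t-\gamma_tp)-\gamma_t(z^t-p)$, it follows that

$$\tfrac12\|z^{t+1}-p\|^2+\lambda_t+\gamma_t\|z^t-p\|^2\le\tfrac12\|z^t-p\|^2+\tfrac12s^2.$$

Summing and using $Ts^2=r^2$, we obtain the first claim and

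$$\sum_{t=1}^T\left(\lambda_t+\gamma_t\|z^t-p\|^2\right)\le r^2. \tag{7}$$

Next, observe that

$$\langle p-w,\bar z-p\rangle=\frac1\Gamma\sum_t\lambda_t,\qquad\bar z-p=\frac1\Gamma\sum_t\gamma_t(z^t-p)+\frac{z^{T+1}-z^1}\Gamma.$$

We also have $\|z^{T+1}-z^1\|^2\le(1+\sqrt2)^2r^2\le6r^2$. The convexity of $\|\cdot\|^2$ and (7) now yield

$$q(\bar z)-q(p)=\langle p-w,\bar z-p\rangle+\tfrac12\|\bar z-p\|^2\le\frac{r^2}\Gamma+\frac{6r^2}{\Gamma^2}\le\frac{r^2}8.$$

(b) By (3), we have $\|u^t\|\le2\Delta\gamma_t+\langle b,u^t\rangle$. Therefore,

$$s=\|u^t-\gamma_tz^t\|\le\gamma_t\left(2\Delta+\|z^t\|+\langle b,z^t\rangle\right)+\langle b,z^{t+1}-z^t\rangle.$$

Both $\|z^t\|$ and $|\langle b,z^t\rangle|$ are at most $8\Delta$. Summing over $t$ gives $Ts\le18\Delta\Gamma+16\Delta$. □

**Proposition 5.2.** *If $X$ is $(R,\Delta)$-capped, the NCondG method stops after $\mathcal O(\Delta^2/\eta)$ calls. If moreover $\|p\|\le3R$, it does not declare failure, and its output $z\in X$ satisfies $q(z)-q(p)\le\eta$.*

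*Proof.* By Lemma 5.1(b), $T$ is doubled only when $T<(232\Delta/r)^2$. Since $r\le3\Delta$, each value of $r$ accounts for at most $4(232\Delta/r)^2$ calls. These values decrease geometrically and all satisfy $r^2>2\eta$. This proves the first claim.

Suppose that $\|p\|\le3R$. Then $\|z-p\|\le r$ holds initially. While it holds, Lemma 5.1(a) gives $\|z^t\|\le3R+3\sqrt2R<8R$, so failure does not occur. The point computed in Step 3 satisfies

$$\tfrac12\|z-p\|^2\le q(z)-q(p)\le r^2/8.$$

Thus $\|z-p\|\le r$ remains true after $r$ is halved, and the stopping test gives the required accuracy. □

### 5.2 Normalized projection-free accelerated method

The following scheme is a fixed-horizon variant of the one in [6]. Its subproblems are solved over the whole set $X$.

**Normalized projection-free accelerated (NPFA) method**

**Step 0** Let $R>0$ and an integer $N\ge1$ be given. Set $x^0=y^0=w^0=0$, $A_0=0$, $\eta=R^2/(4N)$ and $k=1$.

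**Step 1** Compute

$$a_k=\frac k{4L},\qquad A_k=A_{k-1}+a_k,\qquad\tilde x^k=\frac{A_{k-1}y^{k-1}+a_kx^{k-1}}{A_k},\qquad w^k=w^{k-1}-a_k\nabla f(\tilde x^k).$$

**Step 2** Run the NCondG method with input $(w^k,R,\eta)$. If it declares failure, output $0$ and stop. Otherwise, call its output $x^k$ and set $y^k=(A_{k-1}y^{k-1}+a_kx^k)/A_k$.

**Step 3** If $k=N$, output $y^N$ and stop. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

**end**

**Theorem 5.3.** *If $X$ is $(R,\Delta)$-capped, the NPFA method makes $\mathcal O(N^2\Delta^2/R^2)$ oracle calls and at most $N$ gradient evaluations, all at feasible points. If also $d_0\le R$, it outputs $y^N\in X$ with*

$$f(y^N)-f^*\le\frac{8LR^2}{N^2}.$$

*In this case, for $\varepsilon\le LR^2$, an $\varepsilon$-solution is obtained with*

$$\mathcal O\left(\sqrt{\frac{LR^2}\varepsilon}\right)\qquad\text{and}\qquad\mathcal O\left(\frac{L\Delta^2}\varepsilon\right)$$

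*gradient evaluations and oracle calls, respectively.*

*Proof.* The first statement follows from Proposition 5.2 and the choice of $\eta$. Now assume $d_0\le R$ and define

$$\Psi_k(u)=\sum_{i=1}^ka_il_f(u,\tilde x^i)+\frac12\|u\|^2.$$

This function differs from $\frac12\|u-w^k\|^2$ by a constant. Let $p^k$ be its minimizer over $X$, and call $x^k\in X$ *accurate* if $\Psi_k(x^k)\le\Psi_k(p^k)+\eta$. The point $x^0=p^0$ is accurate.

We claim that if $x^0,\dots,x^k$ are accurate, then

$$A_kf(y^k)\le\Psi_k(p^k)+2k\eta. \tag{8}$$

This is clear for $k=0$. Suppose it holds for $k-1$. Strong convexity gives $\frac12\|x^{k-1}-p^{k-1}\|^2\le\eta$, and hence

$$\Psi_{k-1}(x^k)-\Psi_{k-1}(p^{k-1})\ge\tfrac12\|x^k-p^{k-1}\|^2\ge\tfrac14\|x^k-x^{k-1}\|^2-\eta.$$

Combining this with the accuracy of $x^k$ and the induction hypothesis, we get

$$\begin{aligned}\Psi_k(p^k)+2k\eta&\ge A_{k-1}f(y^{k-1})+a_kl_f(x^k,\tilde x^k)+\tfrac14\|x^k-x^{k-1}\|^2\\&\ge A_k\left(l_f(y^k,\tilde x^k)+\frac{A_k}{4a_k^2}\|y^k-\tilde x^k\|^2\right).\end{aligned}$$

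Since $A_k=k(k+1)/(8L)$, we have $A_k/(4a_k^2)\ge L/2$. Thus (2) proves (8).

We also have $\Psi_k(p^k)+\frac12\|x^*-p^k\|^2\le\Psi_k(x^*)\le A_kf^*+R^2/2$. Together with (8), this gives

$$A_k\left(f(y^k)-f^*\right)+\tfrac12\|x^*-p^k\|^2\le R^2\qquad(k\le N). \tag{9}$$

It remains to verify accuracy. Suppose that $x^0,\dots,x^{k-1}$ are accurate. The point $p^k$ does not depend on $x^k$, and the derivation of (9) applies to any accurate choice of $x^k$, including $p^k$ itself. Hence $\|p^k\|\le(1+\sqrt2)R\le3R$. By Proposition 5.2, Step 2 does not fail and produces an accurate point. By induction, (9) holds for $k=N$, which gives the error bound. The last statement follows with $N=\lceil\sqrt{8LR^2/\varepsilon}\,\rceil$. □

**Remark 5.4.** If no bound on $d_0$ is known, run the method with $R_j=2^j\sqrt{\varepsilon/L}$ and $N_j=3\cdot2^j$ for $j=0,1,\dots$. Suppose that $\varepsilon\le Ld_0^2$ and that $X$ is $(2d_0,\Delta)$-capped. The first run with $R_j\ge d_0$ returns an $\varepsilon$-solution. Up to that run, the total cost is $\mathcal O(\sqrt{Ld_0^2/\varepsilon})$ gradients and

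$$\mathcal O\left(\frac{L\Delta^2}{\varepsilon}\log\frac{2Ld_0^2}{\varepsilon}\right)$$

oracle calls. A cone with apex $0$ is also $(R_j,\Delta R_j/(2d_0))$-capped, so for such a cone the costs form a geometric series and the logarithm disappears. We do not know whether it can be removed in general while keeping the same gradient count.

We can now complement Theorem 3.1.

**Corollary 5.5.** *There is a deterministic method with feasible outputs that converges whenever $X$ contains no half-plane.*

*Consequently, let $\mathcal X$ be a family of nonempty closed convex subsets of $\mathbb E$ that is closed under rigid motions and nonempty intersections with closed half-spaces. A method converging almost surely on every problem (1) with feasible set in $\mathcal X$ exists if and only if no member of $\mathcal X$ contains a half-plane.*

*Proof.* If $X$ contains no line, run the NPFA method with $(R,N)=(j,j^2)$ for $j=1,2,\dots$. Each run terminates, because a finite $\Delta$ exists for each $R$. For $j\ge d_0$, the error is at most $8L/j^2$.

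If $X$ contains a line but no half-plane, then $X_\infty=\mathbb R\ell$ for a unit vector $\ell$. Hence $X=C+\mathbb R\ell$, where $C=X\cap\ell^\perp$ is compact. This case is recognized by first querying the coordinate vectors and their negatives. The rays $\ell$ and $-\ell$ then both appear among the answers, which is impossible for a set without lines.

Once $\ell$ is known, each projection subproblem splits into an explicit component along $\ell$ and a projection onto $C$. The latter has norm at most $\|p\|$. An oracle for $C$ in the space $\ell^\perp$ is obtained by discarding the $\ell$-component of the answers for $X$. Applying the NCondG method to $C$ therefore gives the termination and accuracy used in Theorem 5.3, and the same sequence of runs converges.

The converse follows from Theorem 3.1. □

## 6 The optimal bound in every dimension

In this section, we show that (5) is tight for all $n$. We count only oracle calls, and we make no claim about the arithmetic cost of the method. We use the following form of Grünbaum's inequality [13, Lemma 5.12]: under a log-concave probability density, every closed half-space containing the barycenter has probability at least $1/e$.

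**Theorem 6.1.** *Suppose that $f$ is given explicitly and that $\nabla f$ is $L$-Lipschitz on $\mathbb E$. Let $X$ be $(R,\Delta)$-capped with $R$ and $\Delta$ known, and let $d_0\le R$ and $\varepsilon\le LR^2$. Then a deterministic method finds an $\varepsilon$-solution with*

$$\mathcal O\left(n\log\left(1+\frac{L\Delta^2}{n\varepsilon}\right)\right)$$

*oracle calls. If $n\ge3$, $\Delta\ge2R$ and $\varepsilon\le LR^2/16$, this order is optimal, even among randomized methods with success probability $2/3$.*

*Proof.* Optimality is Theorem 4.3. Let $M=L\Delta^2/\varepsilon$. If $M\le n$, the upper bound follows from Theorem 5.3, so assume $M>n$.

*A dual problem.* Set $\lambda=\varepsilon/R^2\le L$ and $F=f+\frac\lambda2\|\cdot\|^2$. Let $G$ be the convex conjugate of $F$. The gradients of $F$ and $G$ are Lipschitz with constants $2L$ and $1/\lambda$, respectively. For a nonempty closed convex set $P\subseteq X$, let $x_P$ minimize $F$ over $P$, and define

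$$g_P=\nabla F(x_P),\qquad h_P(g)=G(g)-\inf_{u\in P}\langle g,u\rangle.$$

The function $h_P$ is convex, satisfies $h_P\le h_X$, and attains its minimum $-F(x_P)$ at $g_P$. Write $h^*=-F(x_X)$.

Comparing $x_X$ with $x^*$ gives $\|x_X\|\le R$ and $F(x_X)\le f^*+\varepsilon/2$. Smoothness of $F$ on $\mathbb E$ and the optimality of $x_X$ give

$$\|\nabla F(x)-g_X\|^2\le4L\left(F(x)-F(x_X)\right)\qquad\forall x\in X. \tag{10}$$

*Initialization.* With $\mathcal O(n)$ calls we find $g^0$ such that

$$\|g^0-g_X\|\le2L\Delta/\sqrt n. \tag{11}$$

If $R\le\Delta/\sqrt n$, take $g^0=\nabla F(0)$. Otherwise, apply Theorem 5.3 to $F$ with $N=\lceil4R\sqrt n/\Delta\rceil$. This takes $\mathcal O(n)$ calls and gives $y\in X$ with $F(y)-F(x_X)\le L\Delta^2/n$. By (10), we may take $g^0=\nabla F(y)$.

*Cutting planes.* Let $\pi$ be the Gaussian measure with mean $g^0$ and covariance $\sigma^2I$, where $\sigma=L\Delta/n$. Set $S_0=\mathbb E$. At step $t$, query the barycenter $g^t$ of $\pi$ restricted to $S_{t-1}$. Define $\xi^t=\nabla G(g^t)-v$ if the answer is a point $v$, and $\xi^t=-d$ if it is a ray $d$.

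If $\xi^t=0$, then $\nabla F(v)=g^t$, so $v=x_X$ and we output it. Otherwise, set

$$S_t=S_{t-1}\cap\{g:\langle\xi^t,g-g^t\rangle\le0\}.$$

After $T$ steps, Grünbaum's inequality gives $\pi(S_T)\le(1-1/e)^T$. Let $P\subseteq X$ be the convex hull of $0$ and the returned points, plus the cone generated by the returned rays. The method outputs $x_P$.

We claim that

$$h_P(g)\le h^*\quad\Longrightarrow\quad g\in S_T. \tag{12}$$

If answer $t$ is a point $v$, then

$$h_P(g)\ge G(g)-\langle g,v\rangle\ge h_X(g^t)+\langle\xi^t,g-g^t\rangle\ge h^*+\langle\xi^t,g-g^t\rangle.$$

If it is a ray $d$, the finiteness of $h_P(g)$ gives $\langle g,d\rangle\ge0\ge\langle g^t,d\rangle$. This proves (12).

*A ball that survives the cuts.* Suppose that $E:=F(x_P)-F(x_X)>\varepsilon/2$, and let

$$\tilde g=g_X+\frac\varepsilon{2E}(g_P-g_X).$$

Convexity and (10) give

$$h_P(\tilde g)\le h^*-\varepsilon/2,\qquad\|\tilde g-g_X\|\le\sqrt{2L\varepsilon}. \tag{13}$$

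Take $b$ from Lemma 2.3 and set $\mu=\varepsilon/(10\Delta)$. Every $\zeta\in B(\mu b,\mu)$ satisfies $\|\zeta\|\le\varepsilon/(5R)$. By (3), it also satisfies $-\langle\zeta,x\rangle\le2\mu\Delta=\varepsilon/5$ for all $x\in X$. Since $\nabla G(g_X)=x_X$, we obtain

$$h_P(g_X+\zeta)\le h_X(g_X+\zeta)\le h^*+R\|\zeta\|+\frac{\|\zeta\|^2}{2\lambda}+\frac\varepsilon5\le h^*+\frac\varepsilon2. \tag{14}$$

By (12)–(14), the midpoint of $\tilde g$ and $g_X+\zeta$ belongs to $S_T$. Hence $S_T\supseteq B(\bar g,\rho)$, where

$$\bar g=\tfrac12(\tilde g+g_X+\mu b),\qquad\rho=\frac\varepsilon{20\Delta}.$$

Moreover, $\|\bar g-g_X\|\le\sqrt{L\varepsilon}\le L\Delta/\sqrt n$. By (11), it follows that $\|\bar g-g^0\|\le3\sigma\sqrt n$.

Since $2\sigma/\rho=40M/n\ge1$, Lemma A.1 now gives

$$(1-1/e)^T\ge\pi(S_T)\ge e^{-9n/2}\left(\frac n{40M}\right)^n(0.95)^T.$$

Using $0.95/(1-1/e)>3/2$, we conclude that

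$$T\log\frac32\le n\left(\frac92+\log\frac{40M}n\right).$$

Choose $T$ as the least integer violating this inequality. Then $E\le\varepsilon/2$, so $f(x_P)\le F(x_P)\le f^*+\varepsilon$. As $M>n$, the total number of calls is $\mathcal O(n\log(1+M/n))$. □

## Appendix

## A A Gaussian estimate for polyhedra

We use Šidák's inequality [21]: under a centered Gaussian measure, the measure of an intersection of finitely many symmetric slabs $\{x:|\langle\xi_t,x\rangle|\le\rho_t\}$ is at least the product of their measures.

**Lemma A.1.** *Let $S\subseteq\mathbb R^n$ be an intersection of $T$ closed half-spaces that contains $B(\bar g,\rho)$. Let $\pi$ be the Gaussian measure with mean $g^0$ and covariance $\sigma^2I$, where $\sigma\ge\rho/2$. Then*

$$\pi(S)\ge\exp\left(-\frac{\|\bar g-g^0\|^2}{2\sigma^2}\right)\left(\frac\rho{2\sigma}\right)^n(0.95)^T.$$

*Proof.* Let $\xi_1,\dots,\xi_T$ be unit normals of the half-spaces, and set

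$$W=\{x:|\langle\xi_t,x\rangle|\le\rho,\ t=1,\dots,T\}.$$

Then $\bar g+W\subseteq S$. Denote by $\pi_s$ the centered Gaussian measure with covariance $s^2I$, and let $\delta=\bar g-g^0$. Since $W$ is symmetric,

$$\pi(\bar g+W)=e^{-\|\delta\|^2/(2\sigma^2)}\int_W\cosh\left(\frac{\langle\delta,x\rangle}{\sigma^2}\right)d\pi_\sigma(x)\ge e^{-\|\delta\|^2/(2\sigma^2)}\pi_\sigma(W).$$

Comparing densities gives $\pi_\sigma(W)\ge(\rho/(2\sigma))^n\pi_{\rho/2}(W)$. Each slab defining $W$ has $\pi_{\rho/2}$-measure greater than $0.95$, and Šidák's inequality completes the proof. □
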